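# What One Path of Play Reveals under Local Utility Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** Derivative action fictitious play (FP) can be driven by observed actions or by measured utilities. Arslan and Shamma showed that in games with pairwise utilities the two versions have the same mean dynamics. We ask what a single sequence of actions discloses about the players' private utility functions, and find that players who measure less reveal more. Under utility measurement, one bounded path separates with certainty any two games whose utilities differ by more than additive constants. This holds even if the games are strategically equivalent, and whether or not play converges. Under action measurement, a path converging to an equilibrium with decay exponent $\rho>1/4$ can never rule out that the game is pairwise. Interactions with $d\ge2$ opponents stay hidden when $2d\rho>1$, and this threshold is sharp. The two versions can themselves be told apart outside one explicit family of games, and we compute the growth rate of their likelihood ratio. Finally, when $\rho>1/2$, least squares recovers the utilities from $K$ stages of utility measurement play at the optimal rate $(\log K)^{-1/2}$.

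## I. OVERVIEW

Distributed learning in games starts from the premise that utility functions are private. In derivative action FP [1], each player responds to a forecast of the other players' empirical frequencies. Arslan and Shamma [2] gave a version, built on an estimator from [3] (see also [4]), in which a player sees only its own realized utility. They proved that for pairwise utilities both versions follow one differential equation, up to a change of coordinates.

Our question is whether the utilities are still private once the game has been played, and whether the answer is the same for both versions. An observer sees a single action sequence and cannot intervene. Its limit, if there is one, gives only an equilibrium. Any further information must come from fluctuations that die out.

The two versions turn out to differ sharply. Utility measurement exposes the whole utility function, including terms that have no effect on best responses (Theorem 4.1). Action measurement exposes pairwise strategic interactions, and exposes higher interactions only when convergence is slow (Theorem 4.2). We also determine when the observer can tell which version is in use (Theorem 4.3), and how fast the utilities can be estimated (Theorem 4.4).

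Recent results on recovering a game from its learners stop at strategic equivalence. Reference [5] reaches it by paying the players, with much weaker assumptions on their algorithms and faster rates than ours. Reference [6] identifies payoff differences in a conditional logit model. The idea that a bandit learner's exploration betrays its rewards appears, for one agent, in [7]. Belief-based and payoff-based learning are known to have similar mean dynamics [8] and to be hard to separate in data [9]. The closest statistical results concern scalar linear recursions. Least squares is consistent under decreasing-gain learning [10], and the memory of the elephant random walk can be estimated at rate $(\log K)^{-1/2}$ in the diffusive regime [11]. Our recursions are nonlinear and multivariate, and need not converge.

**Notation**

— $\mathbf v^\ell$ is the $\ell$th unit vector. Superscripts index components and subscripts index players.

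— $[y]$ is the projection of $y$ orthogonal to $\mathbf 1$.

— $\sigma$ is the soft-max function. Thus $\sigma(y)=\sigma(y')$ if and only if $[y]=[y']$.

— $c$ and $C$ are positive constants that may change from line to line.

## II. SETUP

### A. Matrix Games

There are $n\ge2$ players. Player $i$ has $m_i\ge2$ actions and utility $U_i(a)$, where $a$ ranges over a fixed set $A$ of action profiles. Let $G_i(p_{-i})$ be the vector of expected utilities of player $i$'s actions, extended multilinearly beyond the simplices. A game is *pairwise* if $G_i(p_{-i})=\sum_{j\ne i}M_{ij}p_j$. Two games are *strategically equivalent* if they have the same $[G_i]$ for all $i$.

The rules of [2] depend on the utilities and the temperature $\tau$ only through $U_i/\tau$, so we set $\tau=1$. An *equilibrium* is a Nash equilibrium of the smoothed game, that is, a profile with $p_i^*=\sigma(G_i^*)$, where $G_i^*=G_i(p^*_{-i})$. We write $\pi^*$ for its product distribution and $S_i=\operatorname{diag}(p_i^*)-p_i^*p_i^{*T}$.

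### B. Two Versions of Derivative Action FP

Fix gains $\gamma\ge0$ and $\lambda>1/2$, and put $\kappa=1+\gamma\lambda$. At stage $k$ the players draw their actions independently from $p_i(k)=\sigma(y_i(k))$.

Under *action measurement*,

$$
\begin{aligned}
q_i(k+1)&=q_i+\frac{\mathbf v^{a_i}-q_i}{k+1},\qquad r_i(k+1)=r_i+\frac{\lambda(q_i-r_i)}{k+1},\\
y_i&=G_i(\hat q_{-i}),\qquad \hat q=q+\gamma\lambda(q-r).
\end{aligned}\tag{1}
$$

Under *utility measurement*,

$$
\begin{aligned}
\bar U_i(k+1)&=\bar U_i+\frac{U_i(a)-\bar U_i^{a_i}}{(k+1)\,p_i^{a_i}}\,\mathbf v^{a_i},\qquad
\bar W_i(k+1)=\bar W_i+\frac{\lambda(\bar U_i-\bar W_i)}{k+1},\\
y_i&=\bar U_i+\gamma\lambda(\bar U_i-\bar W_i).
\end{aligned}\tag{2}
$$

Right-hand sides are evaluated at stage $k$. Let $\mathcal F_k$ be generated by $a(0),\dots,a(k-1)$. Both versions have the form

$$
x(k+1)=x(k)+\frac{F(x(k),a(k))}{k+1},\qquad P(a(k)=a\mid\mathcal F_k)=\pi(x(k),a),\tag{3}
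$$

with $F$ and $\pi>0$ smooth in $x$. The mean field is $f(x)=\sum_a\pi(x,a)F(x,a)$.

Let $\mathcal B$ be the event that $x(k)$ is bounded. Under (1), the state has a deterministic bound. Under (2), $\mathcal B$ holds exactly when $p(k)$ is bounded away from zero, since the updates are then eventually convex combinations. If the step $1/((k+1)p_i^{a_i})$ is capped at one, then $\mathcal B$ always holds and the cap is inactive after a deterministic stage. Our proofs apply with or without the cap.

An equilibrium $p^*$ corresponds to a zero $x^*$ of $f$. Put $\mathcal C=\{x(k)\to x^*\}$ and $J=Df(x^*)$. For (1), the eigenvalues of $J$ are the roots of

$$(s+1)(s+\lambda)=\mu(\lambda+\kappa s),\tag{4}$$

where $\mu$ ranges over the eigenvalues of the best response Jacobian $D\sigma\,DG$. For (2), these two factors appear in the opposite order, which only adds the roots $-1$ and $-\lambda$. The *decay exponent* $\rho$ is minus the largest real part of a root of (4).

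If $\rho>0$, then $P(\mathcal C)>0$. By [12, Sec. 7], it suffices to exhibit an action sequence along which $x(k)\to x^*$. For (1), take a typical sample from $\pi^*$. For (2), first let every player choose a most probable action for a long time. From stage $\max(\lambda,m_1,\dots,m_n)$ on, the updates are convex combinations, so the state stays in a box on which $p$ is bounded below. Eventually the updates are convex combinations whatever is played. Then continue with a typical sample from $\pi^*$.

### C. Refutation and Mimicry

A *model* $\theta$ consists of a version, a game, gains, and a deterministic initial state. It determines a law $P$ on action sequences. Primes refer to a second model $\theta'$, whose state is computed from the same actions.

Given an event $E$, we say that $\theta'$ is *refuted on $E$* if $P(\cdot\cap E)\perp P'$. In that case some test rejects $\theta'$ almost surely on $E$ when $\theta$ is true, and almost never when $\theta'$ is true. We say that $\theta'$ *mimics $\theta$ on $E$* if $P(\cdot\cap E)\ll P'$. In that case a test that almost never rejects a true $\theta'$ has no power on $E$.

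Let

$$\mathcal H=\Big\{\sum_k\sum_a\big(\sqrt{\pi(x(k),a)}-\sqrt{\pi'(x'(k),a)}\big)^2<\infty\Big\}.$$

The Kabanov–Liptser–Shiryaev criterion [13, Ch. VII, §6] states that $P(\cdot\cap\mathcal H)\ll P'$ and $P(\cdot\cap\mathcal H^c)\perp P'$. On $\mathcal B$ the probabilities are bounded below, so

$$\mathcal B\cap\mathcal H=\mathcal B\cap\Big\{\sum_{k}\sum_i\big|[y_i(k)-y_i'(k)]\big|^2<\infty\Big\}.\tag{5}$$

On this event $p'(k)$ is also bounded away from zero, so $x'(k)$ is bounded.

## III. FLUCTUATIONS OF STOCHASTIC APPROXIMATION

### A. Review of Martingale Estimates

Let $\xi(k)$ be $\mathcal F_{k+1}$-measurable with conditional mean zero given $\mathcal F_k$. Let $\|\xi(k)\|$ be the largest value of $|\xi(k)|$ over the possible $a(k)$, and put $N_k=\sum_{j<k}\xi(j)$. We use the following standard facts, localized by stopping.

**(M1)** Almost surely, $N_k=O(\sqrt{k\log\log k})$ where $\|\xi(k)\|=O(1)$. Where $\|\xi(k)\|=O(k^{-\alpha})$ with $\alpha<1/2$, we have $N_k=O(k^{1/2-\alpha+\varepsilon})$ for every $\varepsilon>0$.

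**(M2)** Almost surely, $N_k=o(\sum_{j<k}\|\xi(j)\|^2)+O(1)$. Where this sum is $O(v_k)$ with $v_k$ deterministic, $N_k/\sqrt{v_k}$ is bounded in probability.

**(M3)** Let $N$ be a sum of scalar martingale differences starting at stage $K$. Suppose its terms have deterministic bounds whose squares sum to at most $Cv$, and $\mathbf E[|N|^2\mid\mathcal F_K]\ge v/C$. Then, for every $\mathcal F_K$-measurable $z$,

$$P(|z+N|^2\ge cv\mid\mathcal F_K)\ge c,$$

where $c$ depends only on $C$.

To see (M3), note that conditionally $\mathbf E|N|^4=O(v^2)$ and $\mathbf E|z+N|^2=|z|^2+\mathbf E|N|^2$, and apply the Paley–Zygmund inequality.

### B. Linear Recursions

The next lemma is of a familiar type. Its second part is a quadratic strong law as in [14]. We prove the form that we need.

**Lemma 3.1:** *Let $z(k+1)=z(k)+(Hz(k)+\xi(k)+e(k))/(k+1)$, with $z$ adapted and $H+\alpha I$ Hurwitz.*

1) *Let $\beta_k$ be $k^{-\alpha}$ or $k^{-\alpha}\sqrt{\log\log k}$. If $N_k/k=O(\beta_k)$ and $e(k)=O(\beta_k)+o(|z(k)|)$, then $z(k)=O(\beta_k)$.*

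2) *Let $\alpha=1/2$. Consider an event on which $\|\xi(k)\|=O(1)$, the conditional covariance of $\xi(k)$ tends to $\Gamma$, and $e(k)=O(k^{-1/2-\varepsilon})$. Almost surely on this event,*

$$\frac1{\log K}\sum_{k<K}z(k)z(k)^T\to\Sigma,\qquad (H+\tfrac12I)\Sigma+\Sigma(H+\tfrac12I)^T+\Gamma=0.$$

*Proof:* The vector $\tilde z(k)=z(k)-N_k/k$ satisfies

$$\tilde z(k+1)=\tilde z(k)+\frac{H\tilde z(k)+(H+I)N_k/k+e(k)}{k+1}.$$

In a suitable Euclidean norm, for some $\alpha'>\alpha$ and all large $k$,

$$|\tilde z(k+1)|\le(1-\alpha'/k)|\tilde z(k)|+C\beta_k/k.$$

Since $\beta_{k+1}/\beta_k=1-(\alpha+o(1))/k$, part 1 follows by induction.

For part 2, put $Z_K=\sum_{k<K}z(k)z(k)^T$. Part 1 and (M1) give $k|z(k)|^2=O(\log\log k)$. Summing the increments of $kz(k)z(k)^T$ yields

$$Kz(K)z(K)^T=(H+\tfrac12I)Z_K+Z_K(H+\tfrac12I)^T+\sum_{k<K}\frac{\xi\xi^T}{k+1}+\sum_{k<K}(\xi z^T+z\xi^T)+O(1).$$

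The left side is $o(\log K)$. By (M2), the two sums are $(\Gamma+o(1))\log K$ and $o(\operatorname{tr}Z_K)+O(1)$. The Lyapunov operator is invertible, so $Z_K/\log K\to\Sigma$. ∎

Applying part 1 to (3) shows that, almost surely on $\mathcal C$,

$$x(k)-x^*=O(k^{-\alpha})\quad\text{for every }0<\alpha<\min(\rho,1/2).\tag{6}$$

### C. Square-Summable Outputs

The main tool says that a square-summable output must be insensitive to the noise everywhere on the limit set. Neither convergence nor stability is assumed. Let $\Phi_t$ be the flow of $f$.

**Lemma 3.2:** *Let $x(k)$ satisfy (3), and let $g$ be smooth. Almost surely on the event that $x(k)$ is bounded and $\sum_k|g(x(k))|^2<\infty$, the limit set $L$ is nonempty, compact and invariant, $g$ vanishes on $L$, and*

$$D(g\circ\Phi_t)(x)\,\big(F(x,a)-F(x,b)\big)=0\quad\text{for all }x\in L,\ t\ge0,\ a,b\in A.\tag{7}$$

*Proof:* We may take $g$ scalar. By cutting $F$ off outside larger and larger balls, we may also assume that $F$ has compact support. Invariance of $L$ is the limit set theorem [12, Secs. 4–5], and $g=0$ on $L$ by continuity.

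Suppose the identity in (7) fails at a point $x^\circ$ for some $t$. By continuity we may take $t>0$. Then

$$\operatorname{Var}_{a\sim\pi(x,\cdot)}\big(D(g\circ\Phi_s)(x)F(x,a)\big)\ge c\tag{8}$$

for $(x,s)$ near $(x^\circ,t)$. Choose a small neighborhood $\mathcal N$ of $x^\circ$ and a small $\eta>0$, and put $t_k=\sum_{j=1}^k1/j$.

Let $K$ be large and $x(K)\in\mathcal N$. Consider the indices $k$ with $|t_k-t_K-t|\le\eta$. Their number is of order $K$. For each of them, telescoping $g(\Phi_{t_k-t_j}(x(j)))$ over $K\le j\le k$ gives

$$
g(x(k))=g(\Phi_{t_k-t_K}(x(K)))+\sum_{j=K}^{k-1}\frac{D(g\circ\Phi_{t_k-t_j})(x(j))\,\big(F(x(j),a(j))-f(x(j))\big)}{j+1}+O(1/K).
$$

The sum has $O(K)$ martingale terms of size $O(1/K)$. Inequality (8) applies to those with $t_j-t_K\le\eta$, because then $|x(j)-x(K)|\le C\eta$. So the sum has conditional variance at least $c/K$, and (M3) gives

$$P\big(|g(x(k))|^2\ge c/K\mid\mathcal F_K\big)\ge c.$$

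The fraction of these indices at which $|g(x(k))|^2\ge c/K$ has conditional mean at least $c$. It is therefore at least $c/2$ with conditional probability at least $c/2$. Hence, for some $c_0>0$,

$$P\Big(\sum_{k\ge K}|g(x(k))|^2\ge c_0\;\Big|\;\mathcal F_K\Big)\ge c_0\quad\text{on }\{x(K)\in\mathcal N\}.$$

Let $E_m=\{\sum_{k\ge m}|g(x(k))|^2<c_0\}$. By Lévy's zero–one law, $P(E_m\mid\mathcal F_K)\to1$ almost surely on $E_m$. Thus, on $\bigcup_mE_m$, the set $\mathcal N$ is visited only finitely often. Countably many such neighborhoods cover all points at which the identity fails. ∎

## IV. WHAT PLAY REVEALS

### A. Utility Measurement

Call player $i$ *influenced* if $U_i$ depends on $a_{-i}$.

**Theorem 4.1:** *Let $\theta$ and $\theta'$ be utility measurement models with arbitrary games, gains and initial states. If $\theta'$ is not refuted on $\mathcal B$, then $U_i-U_i'$ is constant for every $i$. If in addition some player is influenced, then $\gamma=\gamma'$, and $\lambda=\lambda'$ unless $\gamma=0$.*

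The constants cannot be identified, since adding one to $U_i$ and to player $i$'s initial estimates leaves the law unchanged.

For example, let each of two players choose whether to pay $1$ in order to give the other $w$. All values of $w$ give strategically equivalent games and the same law under (1). Under (2), any two values are separated by one path. The observer can thus distinguish a prisoner's dilemma ($w>1$) from a game in which the dominant action is efficient ($w<0$).

*Proof:* Under $P$, the pair $(x,x')$ is a recursion of the form (3). Take $g=([y_i-y_i'])_i$. By hypothesis $P(\mathcal B\cap\mathcal H)>0$. So (5) and Lemma 3.2 provide a nonempty compact invariant set $L$ on which $p=p'$ and (7) holds.

The mean field of the pair includes the equations

$$\dot{\bar U}_i=G_i(p_{-i})-\bar U_i,\qquad \dot{\bar U}{}_i'=\operatorname{diag}(p_i/p_i')\big(G_i'(p_{-i})-\bar U_i'\big).\tag{9}$$

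Fix a point of $L$ and profiles $a,b$ with $a_i=b_i=\ell$. Let the prefix $\delta$ denote the solution of the variational equation with initial value $F(\cdot,a)-F(\cdot,b)$. By (7), $[\delta y_j(t)]=[\delta y'_j(t)]$ for all $j$ and all $t\ge0$. Hence $\delta p=\delta p'$. The diagonal factor in (9) therefore equals $I$ and has zero variation.

At $t=0$ we have $\delta\bar W_i=0$ and

$$\delta y_i(0)=\kappa\,\delta\bar U_i(0)=\kappa\,\frac{U_i(a)-U_i(b)}{p_i^\ell}\,\mathbf v^\ell,\tag{10}$$

and likewise with primes. Since $[\mathbf v^\ell]\ne0$, the function $\kappa U_i-\kappa'U_i'$ depends on $a_i$ only.

It follows that $\kappa\,\delta\bar U_i$ and $\kappa'\delta\bar U_i'$ solve the same equation $\dot V=\kappa DG_i\,\delta p_{-i}-V$ with the same initial value. Calling this solution $V$, we obtain

$$\delta y_i(t)=V(t)-\frac{\gamma\lambda^2}{\kappa}\int_0^te^{-\lambda(t-s)}V(s)\,ds,$$

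and the same formula with primed gains for $\delta y_i'$.

Suppose some player $i$ is influenced, and choose $a,b$ so that $[V(0)]\ne0$. The first two derivatives of $[\delta y_i-\delta y_i']$ at $t=0$ give

$$\gamma\lambda^2/\kappa=\gamma'\lambda'^2/\kappa',\qquad\gamma\lambda^3/\kappa=\gamma'\lambda'^3/\kappa'.$$

So either $\gamma=\gamma'=0$ or $(\gamma,\lambda)=(\gamma',\lambda')$. In both cases $\kappa=\kappa'$. Thus, for every $j$, the function $U_j-U_j'$ depends on $a_j$ only and may be viewed as a vector $u_j$.

On $L$, the difference $z=\bar U_j-\bar U_j'$ satisfies $\dot z=u_j-z$. Orbits in $L$ are bounded for all negative times, so $z=u_j$ on $L$. If $\gamma>0$, the same argument gives $\bar W_j-\bar W_j'=u_j$. Hence $y_j-y_j'=u_j$, and $g=0$ forces $[u_j]=0$.

Suppose finally that no player is influenced under $\theta$. Then none is under $\theta'$, so all $G_j$ and $G'_j$ are constant. The same invariance argument gives $y_j=G_j$ and $y_j'=G_j'$ on $L$, and hence $[G_j-G_j']=0$. ∎

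### B. Action Measurement

Let $\theta$ and $\theta'$ be action measurement models that differ only in their games, and let $p^*$ be an equilibrium of $\theta$. Let $d$ be the order to which the polynomial map $\Delta=([G_i-G_i'])_i$ vanishes at $p^*$, and let $\Delta_d$ be its leading homogeneous part. Thus $d$ is the smallest number of opponents in an interaction on which the games differ. The case $d=\infty$ is strategic equivalence.

**Theorem 4.2:** *Suppose $\rho>0$.*

1) *If $d\le1$, then $\theta'$ is refuted on $\mathcal C$.*

2) *If $d\ge2$ and $2d\rho>1$, then $\theta'$ mimics $\theta$ on $\mathcal C$.*

3) *Let $d\ge2$ and $2d\rho\le1$. Suppose the eigenvalues of $J$ with real part $-\rho$ are one simple real eigenvalue or one simple conjugate pair. Suppose also that $(q,r)\mapsto\Delta_d(\hat q)$ is not identically zero on the associated real eigenspace. Then $\theta'$ is refuted on $\mathcal C$.*

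Replacing each $G_i$ by its tangent map at $p^*$ produces a pairwise game with $d\ge2$. Consequently, *if $\rho>1/4$, every game is mimicked on $\mathcal C$ by a game satisfying the pairwise assumption of [2].*

Every threshold is attained. Take $n\ge d+1$, actions $\pm1$, $\gamma=0$, $\lambda\ge1$, and

$$U_i(a)=\frac{\mu}{n-1}\,a_i\sum_{j\ne i}a_j,\qquad 0<\mu<1.$$

The best response map is a contraction, so $P(\mathcal C)=1$. Here $\rho=1-\mu$, and the slowest mode moves all players equally. For $d\ge2$, adding $a_1a_2\cdots a_{d+1}$ to $U_1$ gives a model that mimics the original if $\mu<1-1/(2d)$ and is refuted otherwise.

*Proof:* The two models have the same state. By (5), we must decide whether $\sum_k|\Delta(\hat q(k))|^2$ is finite.

If it is finite with positive probability on $\mathcal C$, apply Lemma 3.2 with $L=\{x^*\}$ and $t=0$. It shows that $\Delta(p^*)=0$ and that $D\Delta(p^*)$ annihilates every $(\mathbf v^{a_j}-\mathbf v^{b_j})_j$. These vectors span the tangent space, so $d\ge2$. This proves part 1.

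For part 2, choose $\alpha$ in (6) with $2d\alpha>1$.

For part 3, note that $\rho\le1/4$, and place $x^*$ at the origin. Let $s$ be an eigenvalue with $\operatorname{Re}s=-\rho$ and left eigenvector $w$. Fix $\alpha\in(\rho/2,\rho)$ and an integer $m\ge1/\alpha$. There is a polynomial $\phi(x)=wx+O(|x|^2)$ such that

$$D\phi(x)f(x)=s\phi(x)+O(|x|^m).$$

As in Poincaré's normal form, it is found degree by degree. This is possible because, on homogeneous polynomials of degree at least two, the eigenvalues of $h\mapsto Dh\,Jx-sh$ have real part at most $-\rho$.

Put $\zeta(k)=D\phi(x(k))\big(F(x(k),a(k))-f(x(k))\big)$. By (6), on $\mathcal C$,

$$\phi(x(k+1))=\Big(1+\frac s{k+1}\Big)\phi(x(k))+\frac{\zeta(k)}{k+1}+O(k^{-2}).$$

The product $\Pi_k=\prod_{j=1}^k(1+s/j)$ is asymptotic to a nonzero multiple of $k^s$. Since $\rho<1/2$, the ratio $\phi(x(k))/\Pi_k$ converges on $\mathcal C$ to a limit

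$$\Xi=\frac{\phi(x(K))}{\Pi_K}+\sum_{k\ge K}\frac{\zeta(k)}{(k+1)\Pi_{k+1}}+O(K^{\rho-1}).\tag{11}$$

We show that $\Xi\ne0$, by an argument in the spirit of [15]. The $q$-part of $w$ is nonzero, since otherwise the $q$-part of $wJ=sw$ would force $w=0$. The noise spans the $q$-directions, so $\zeta(k)$ has conditional variance at least $c$ near the origin. Away from the origin, replace $\zeta(k)$ by the centered indicator of a fixed profile. Its variance is also bounded below, because the state of (1) has a deterministic bound. On $\mathcal C$ this changes only finitely many terms.

Let $E_K$ be the event that the first two terms on the right of (11), so modified, have a sum of modulus at least $cK^{\rho-1/2}$. By (M3), $P(E_K\mid\mathcal F_K)\ge c$. Lévy's zero–one law then shows that $\bigcap_{K\ge K_0}E_K^c$ is null for every $K_0$. On $\mathcal C\cap\{\Xi=0\}$, however, (11) shows that $E_K$ eventually fails. So $\Xi\ne0$ almost surely on $\mathcal C$.

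Now $wx(k)=\phi(x(k))+O(k^{-2\alpha})$, and $2\alpha>\rho$. By Lemma 3.1, the component of $x(k)$ along the remaining generalized eigenspaces is $o(k^{-\rho})$. Therefore

$$x(k)=k^{-\rho}\big(X(\log k)+o(1)\big),$$

where $X$ is a nonzero constant in the real eigenspace, or runs periodically around an ellipse spanning it. By homogeneity of $\Delta_d$, we get $|\Delta(\hat q(k))|\ge ck^{-d\rho}$ for all large $k$ with $\log k$ in a periodic union of intervals. Since $2d\rho\le1$, the sum of squares diverges. ∎

### C. Telling the Two Versions Apart

Call an equilibrium $p^*$ *balanced* if every influenced player has two actions and

$$U_i(1,a_{-i})=b_i^1+p_i^{*1}\varphi_i(a_{-i}),\qquad U_i(2,a_{-i})=b_i^2-p_i^{*2}\varphi_i(a_{-i}),\tag{12}$$

where $b_i^1,b_i^2$ are constants and $\varphi_i$ is a sum of functions of single actions $a_j$. The uniform equilibrium of matching pennies is balanced. Equation (12) determines $p_i^{*1}/p_i^{*2}$ from $U_i$, so a game has at most one balanced equilibrium.

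Define the vector-valued functions

$$\psi_i(a)=\frac{U_i(a)-G_i^{*a_i}}{p_i^{*a_i}}\,\mathbf v^{a_i},\qquad \chi_i(a)=\sum_{j\ne i}D_jG_i(p^*_{-i})(\mathbf v^{a_j}-p_j^*).$$

**Theorem 4.3:** *Let $\theta$ be a utility measurement model and $\theta'$ an action measurement model.*

1) *If the game of $\theta$ has no balanced equilibrium, then $\theta'$ is refuted on $\mathcal B$, whatever its game and gains. If $p^*$ is balanced, then $\theta'$ is refuted on $\mathcal B\setminus\mathcal C$.*

2) *Suppose the models have the same game and gains, and $p^*$ is an equilibrium with $\rho>1/4$. Almost surely on $\mathcal C$,*

$$\frac{1}{\log K}\log\frac{dP}{dP'}\Big|_{\mathcal F_K}\to\mathcal I=\frac12\Big(1+\frac{\gamma^2\lambda^2}{2\lambda-1}\Big)\sum_i\mathbf E_{\pi^*}\big[(\psi_i-\chi_i)^TS_i(\psi_i-\chi_i)\big].$$

*Moreover, $\mathcal I=0$ if and only if $p^*$ is balanced, and then $\theta'$ mimics $\theta$ on $\mathcal C$.*

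In particular, the large values of $\lambda$ used for stabilization in [1], [2] also speed up detection.

We first linearize the scores. Let $Q(k),R(k),\hat Q(k)\in\mathbb R^A$ be computed like $q_i,r_i,\hat q_i$ in (1), from the indicator of the whole profile $a(k)$, starting from uniform distributions. For a function $h$ on $A$, write $\hat Q_kh=\sum_a\hat Q^a(k)h(a)$, and similarly $Q_kh$ and $R_kh$.

**Lemma 4.1:** *In the setting of part 2, there is $\varepsilon>0$ such that, almost surely on $\mathcal C$,*

$$y_i(k)=G_i^*+\hat Q_k\psi_i+O(k^{-1/2-\varepsilon}),\qquad y_i'(k)=G_i^*+\hat Q_k\chi_i+O(k^{-1/2-\varepsilon}).$$

*Proof:* Take $\alpha>1/4$ in (6), and $0<\varepsilon<\min(2\alpha,\lambda)-1/2$. Lemma 3.1 gives $\hat Q(k)-\pi^*=O(k^{-\alpha})$. The marginals of $\hat Q(k)$ differ from the forecasts of $\theta'$ by $O(k^{-\lambda})$. So the second formula is Taylor's expansion of $G_i$.

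For the first, put $z=\bar U_i-G_i^*-Q_k\psi_i$. Then

$$z(k+1)=z(k)+\frac{-z(k)+\omega(x(k),a(k))}{k+1},$$

where

$$\omega(x,a)=\frac{U_i(a)-\bar U_i^{a_i}}{p_i^{a_i}}\mathbf v^{a_i}+\bar U_i-G_i^*-\psi_i(a).$$

This function vanishes at $x^*$, so it is $O(k^{-\alpha})$ along the path. Its conditional mean has components

$$\big(1-p_i^\ell/p_i^{*\ell}\big)\big(G_i^\ell(p_{-i})-G_i^{*\ell}\big)=O(k^{-2\alpha}).$$

Apply (M1) and Lemma 3.1 to the pair $(z,\ \bar W_i-G_i^*-R_k\psi_i)$, whose matrix has eigenvalues $-1$ and $-\lambda$. Both components are $O(k^{-1/2-\varepsilon})$. ∎

*Proof of Theorem 4.3:* On $\mathcal B\cap\mathcal H$, obtain the limit set $L$ of $(x,x')$ as in Theorem 4.1. Fix a point of $L$. For $a_i=b_i=\ell$, equations (7) and (10) give

$$\kappa\,\frac{U_i(a)-U_i(b)}{p_i^\ell}\,[\mathbf v^\ell]=\kappa'\sum_{j\ne i}\big[D_jG_i'(\hat q'_{-i})(\mathbf v^{a_j}-\mathbf v^{b_j})\big].\tag{13}$$

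The right side is additive over opponents and does not depend on $\ell$. If $m_i\ge3$, no two of the vectors $[\mathbf v^\ell]$ are parallel, so both sides vanish and $i$ is not influenced. If $m_i=2$, then $[\mathbf v^1]=-[\mathbf v^2]$, and (13) gives (12) with $p_i$ in place of $p_i^*$.

Thus $p_i$ is constant on $L$ for each influenced player. For the other players, invariance gives $p_i=\sigma(G_i)$. Since $p$ is constant on $L$, invariance also gives $\bar U_i=\bar W_i=G_i(p_{-i})$ there. So $p$ is a balanced equilibrium and $x(k)$ converges to the corresponding $x^*$. This proves part 1.

For part 2, put $h=\psi_i-\chi_i$. By Lemma 4.1,

$$y_i(k)-y_i'(k)=\hat Q_kh+O(k^{-1/2-\varepsilon}).\tag{14}$$

The conditional means of $\psi_i(a(k))$ and $\chi_i(a(k))$ agree to first order in $p(k)-p^*$. So the conditional mean of $h(a(k))$ is $O(k^{-2\alpha})$, with $2\alpha>1/2$. Part 2 of Lemma 3.1 therefore applies to $(Q_kh,R_kh)$, with

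$$H=\begin{pmatrix}-1&0\\ \lambda&-\lambda\end{pmatrix}\otimes I,\qquad \Sigma=\begin{pmatrix}1&1\\1&\frac{2\lambda}{2\lambda-1}\end{pmatrix}\otimes\mathbf E_{\pi^*}[hh^T].$$

Since $\hat Q=\kappa Q-\gamma\lambda R$,

$$\frac1{\log K}\sum_{k<K}(\hat Q_kh)(\hat Q_kh)^T\to\Big(1+\frac{\gamma^2\lambda^2}{2\lambda-1}\Big)\mathbf E_{\pi^*}[hh^T].$$

The increment of the log-likelihood ratio is $O(|y-y'|)$, and its conditional mean is

$$(\tfrac12+o(1))\sum_i(y_i-y_i')^TS_i(y_i-y_i').$$

By (M2) the martingale part is $o(\log K)$, which gives the stated limit.

Finally, $\mathcal I=0$ if and only if $[\psi_i]=[\chi_i]$ for all $i$. This identity implies balance by the argument following (13). Conversely, under (12) both sides equal $(\varphi_i-\mathbf E_{\pi^*}\varphi_i)[\mathbf v^1]$, and for a player who is not influenced both vanish. In the balanced case, (14) makes $[y_i-y_i']$ square summable, and (5) gives mimicry. ∎

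### D. Estimating the Utilities

Suppose the observer knows $\gamma$ and $\lambda$. From $K$ stages, compute the empirical frequencies $q_i=q_i(K)$ and the least squares matrix

$$\hat M_i=\Big(\sum_{k<K}\mathbf v^{a_i(k)}\hat Q(k)^T\Big)\Big(\sum_{k<K}\hat Q(k)\hat Q(k)^T\Big)^{-1}.$$

Then set

$$\hat U_i(a)=\log q_i^{a_i}+\frac{\hat M_i^{a_i,a}-q_i^{a_i}}{1-q_i^{a_i}},\tag{15}$$

with an arbitrary value when this is undefined.

**Theorem 4.4:** *Let $\theta$ be a utility measurement model and $p^*$ an equilibrium with $\rho>1/2$.*

1) *Almost surely on $\mathcal C$, $\hat U_i\to U_i-\log\sum_\ell e^{G_i^{*\ell}}$. On $\mathcal C$, the error multiplied by $\sqrt{\log K}$ is bounded in probability.*

2) *Let $h(a_{-i})$ be nonconstant with mean zero under $\pi^*$. Let $P_\varepsilon$ and $\mathcal C_\varepsilon$ refer to the model with $U_i+\varepsilon h$ in place of $U_i$, where $\varepsilon=(\log K)^{-1/2}$. If $E_K\in\mathcal F_K$ and $P_\varepsilon(E_K\cap\mathcal C_\varepsilon)\to0$, then $P(E_K\cap\mathcal C)\to0$.*

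Part 2 shows that the rate in part 1 is optimal. Let $E_K$ be the event that an estimate is closer to $U_i$ than to $U_i+\varepsilon h$, modulo constants. It follows that no estimator has error $o((\log K)^{-1/2})$ in probability on the convergence events of both models.

*Proof of part 1:* Lemma 4.1 and (6) give $p_i(k)=M_i\hat Q(k)+O(k^{-1/2-\varepsilon'})$ for some $\varepsilon'>0$, where column $a$ of $M_i$ is

$$p_i^*+S_i\psi_i(a)=p_i^*+\big(U_i(a)-G_i^{*a_i}\big)(\mathbf v^{a_i}-p_i^*).$$

Formula (15), evaluated at $(M_i,p_i^*)$, is exactly the claimed limit. Since $q_i(K)-p_i^*$ decays polynomially, it suffices to bound $\hat M_i-M_i$.

Put $\nu(k)=\hat Q(k)-\pi^*\in\mathbf 1^\perp$. The Jacobian of the joint state $(x,Q,R)$ is block triangular, with the eigenvalues of $J$ together with $-1$ and $-\lambda$. Lemma 3.1 gives

$$\nu(k)=O\Big(\sqrt{\tfrac{\log\log k}{k}}\Big),\qquad \frac1{\log K}\sum_{k<K}\nu(k)\nu(k)^T\to\Sigma_\nu.$$

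By the Lyapunov equation, a linear functional with zero variance under $\Sigma$ has zero variance under $\Gamma$. The functional $w^T\nu$ has noise variance $\kappa^2\operatorname{Var}_{a\sim\pi^*}(w^a)$. Hence $\Sigma_\nu$ is positive definite on $\mathbf 1^\perp$.

Reparametrize the regression by $(1,\nu(k))$, and scale the two blocks by $K^{-1/2}$ and $(\log K)^{-1/2}$. Since $\sum_{k<K}\nu(k)=O(\sqrt{K\log\log K})$, the scaled Gram matrix tends to $\operatorname{diag}(1,\Sigma_\nu)$. The remainders $O(k^{-1/2-\varepsilon'})$ contribute $o(1)$ to the scaled normal equations. The martingale differences $\mathbf v^{a_i(k)}-p_i(k)$ contribute terms that, by (M1) and (M2), are bounded in probability and almost surely $o(\sqrt{\log K})$. Undoing the scaling proves both assertions. ∎

*Proof of part 2:* Both models have the rest point $x^*$. Work under $P$, and put $X=x-x^*$ and $Y=x_\varepsilon-x$, where $x_\varepsilon$ is the perturbed state computed from the same actions.

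Direct differentiation shows that $J_0=\sum_a\pi^*(a)D_xF(x^*,a)$ has eigenvalues $-1$ and $-\lambda$. Also, the derivative of $F$ in $\varepsilon$ has mean zero at $x^*$. Hence, for small $X$ and $Y$, the quantity $(k+1)(Y(k+1)-Y(k))$ is $O(|Y|+\varepsilon)$, with conditional mean

$$J_0Y+O\big((|X|+|Y|+\varepsilon)|Y|+\varepsilon|X|\big).$$

Use Euclidean norms adapted to $J$ for $X$ and to $J_0$ for $Y$. Fix a small $\eta$ and a large $k_0$, and let $T$ be the first $k\ge k_0$ at which $|X|$ or $|Y|$ exceeds $\eta$. For $k_0\le k<T$ and small $\varepsilon$,

$$
\begin{aligned}
\mathbf E[|X(k+1)|^2\mid\mathcal F_k]&\le\Big(1-\frac{1+c}k\Big)|X(k)|^2+\frac C{k^2},\\
\mathbf E[|Y(k+1)|^2\mid\mathcal F_k]&\le\Big(1-\frac{1+c}k\Big)|Y(k)|^2+C\varepsilon^2\Big(\frac{|X(k)|^2}k+\frac1{k^2}\Big).
\end{aligned}\tag{16}
$$

There are finitely many histories of length $k_0$, so $Y(k)=O(\varepsilon)$ for $k\le k_0$. Induction gives

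$$\mathbf E[|X(k)|^2;k\le T]\le \frac Ck,\qquad \mathbf E[|Y(k)|^2;k\le T]\le\frac{C\varepsilon^2}k,\qquad \mathbf E|Y(k\wedge T)|^2\le C\varepsilon^2.$$

In particular, the probability that $Y$ causes the stop is $O(\varepsilon^2)$.

The increments of $\log(dP/dP_\varepsilon)$ are $O(|Y|)$, with conditional mean $O(|Y|^2)$. Since $\varepsilon^2\log K=1$, their sum up to $K\wedge T$ is bounded in $L^1$, uniformly in $K$.

Let $D_K=\{|x_\varepsilon(K)-x^*|\le K^{-1/4}\}$. The moment bounds give $P(D_K^c,\,T>K)\to0$. The first inequality in (16) also holds for $x_\varepsilon-x^*$ under $P_\varepsilon$. The supermartingale maximal inequality and convergence theorem therefore give $P_\varepsilon(\mathcal C_\varepsilon\mid\mathcal F_K)\ge1/2$ on $D_K$ for large $K$. Thus, for every $m>0$,

$$P(E_K\cap\mathcal C)\le P\Big(\mathcal C,\ \sup_{k\ge k_0}|X(k)|>\eta\Big)+o(1)+\frac Cm+2e^mP_\varepsilon(E_K\cap\mathcal C_\varepsilon).$$

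Let $K$, then $m$, then $k_0$ tend to infinity. ∎

## V. CONCLUDING REMARKS

Two learning rules with the same mean dynamics can disclose very different things. Action measurement protects all nonstrategic terms and, when $\rho>1/4$, all interactions beyond pairwise ones. Utility measurement protects only additive constants, although reaching accuracy $\varepsilon$ takes a number of stages exponential in $\varepsilon^{-2}$.

Three matters are left open. We have not treated derivative action gradient play, whose projection is not smooth. Part 3 of Theorem 4.2 does not cover repeated slowest modes, or interactions that vanish along the slowest mode. Finally, Theorem 4.1 separates any two games when play does not converge, but we have given an explicit estimator only for convergent play.
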